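# Calibrating B-CONCORD: lower bounds for quadratic generalized likelihoods in precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The scalability of B-CONCORD (Jalali, Khare and Michailidis, 2020) comes from replacing the Gaussian log-likelihood by a sum, over the observations, of a loss that is quadratic in the entries being sampled. The resulting credible intervals do not have nominal coverage. We determine the cost of repairing the coverage by any other quadratic loss, possibly randomized or non-convex. The data are Gaussian, the dimension $p$ is arbitrary but fixed, and $n\to\infty$. A loss is calibrated if its credible intervals for all linear functionals have nominal limiting coverage throughout an open parameter set.

If the loss is quadratic in all entries and the graph is connected, calibration multiplies the efficient variance of the partial correlation on every edge by at least $(p+2)/2$. An explicit loss attains $(p+6)/2$. If the diagonal is known and the eigenvalues lie in $(1/2,3/2)$, the best worst-case variance on a given graph equals the Lovász number of its complement, up to a power of $\log p$. In the same setting, suppose that one loss must serve all graphs of maximum degree four, with relative error at most $\epsilon$ in the posterior variances. Then the best worst-case variance is $\min\{p,\epsilon^{-1/2}\}$, up to a power of its logarithm.

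## 1 Introduction

Bayesian inference for a large precision matrix $\Omega$ is expensive because the Gaussian likelihood contains $\log\det\Omega$. Regression based generalized likelihoods avoid this term (Besag, 1975; Peng et al., 2009; Khare et al., 2015). Jalali et al. (2020) combined one of them with a spike-and-slab prior to obtain B-CONCORD. Their generalized log-likelihood is quadratic in the off-diagonal entries, so a Gibbs sampler needs no matrix inversion. Their refitting step, which supplies the credible intervals, uses the score matching loss (Hyvärinen, 2005; Forbes and Lauritzen, 2015) and is quadratic in all entries. Quadratic losses also underlie the wider literature on conjugate generalized posteriors (Matsubara et al., 2022; Altamirano et al., 2023; Laplante et al., 2025).

Jalali et al. prove selection consistency and a contraction rate. One of their motivations is that a posterior quantifies uncertainty without a second stage of computation. However, a generalized posterior has correct coverage only if its loss satisfies the information identity (Lindsay, 1982; Miller, 2021), and theirs does not. The known general remedies adjust the posterior using the data (Ribatet et al., 2012; Müller, 2013; Arena and Marsman, 2026), tune a learning rate (Syring and Martin, 2019), or give up the additive form of the loss (Frazier et al., 2023). This leaves open whether a better quadratic loss would give correct coverage directly, at a comparable rate.

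The goal of this paper is to answer that question for the whole class of additive quadratic losses, with Gaussian data and in the large sample limit. Calibration can always be achieved, and we find its cost in three settings.

1. For a refit on a connected graph, even a path, the cost is a factor of about $p/2$ in variance. On connected graphs of bounded degree, the dependence on the number of edges in the contraction rate of Jalali et al. therefore cannot be removed by a calibrated quadratic refit.
2. When only the off-diagonal entries are sampled and the graph is known, the worst-case cost is the Lovász number of the complement graph, up to logarithmic factors.
3. When the graph is sparse but not known in advance, that cost is of order $p$. Tolerating a relative error $\epsilon$ reduces it only to $\min\{p,\epsilon^{-1/2}\}$, again up to logarithmic factors.

The closest earlier construction is the coding method of Besag (1974), which retains the regressions of an independent set of vertices and is calibrated. Our second upper bound refines it with random weights, a device used for computational purposes by Dillon and Lebanon (2010). Our third perturbs the loss by Gaussian noise, in the spirit of Papandreou and Yuille (2010). Koehler et al. (2023) bound the efficiency of score matching itself. We know of no earlier lower bound on the variance of all calibrated quadratic losses.

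The lower bounds share one mechanism. The sufficient statistics $y_jy_k$ satisfy polynomial relations, and calibration forces the Hessian of the loss to respect these relations to second order.

Section 2 introduces the class of losses and three constructions. Section 3 states the main results and Section 4 gives examples. Section 5 discusses their scope. All proofs are in the Appendices.

## 2 The quadratic generalized likelihood framework

We observe $n$ independent copies of $y\sim N_p(0,\Omega^{-1})$. The off-diagonal entries of $\Omega$ vanish outside the edge set $E$ of a graph $G$, and $\omega$ denotes the vector of free entries. We write $\Sigma=\Omega^{-1}$, and $\|\cdot\|$ for the operator norm of a matrix. There are two settings.

**Free diagonal.** The vector $\omega$ contains all $\omega_{jj}$ and all $\omega_{jk}$ with $jk\in E$. It ranges over any nonempty open set $\mathcal O$ on which $\Omega$ is positive definite. This is the setting of the B-CONCORD refit.

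**Known diagonal.** After rescaling, $\omega_{jj}=1$. The vector $\omega$ contains the $\omega_{jk}$ with $jk\in E$, and ranges over
$$\mathcal O_G=\{\omega:\|\Omega-I\|<1/2\}.$$
This is the setting of the selection theorem of Jalali et al., with an exact plug-in diagonal.

In both settings the sufficient statistic $t$ is indexed like $\omega$, with $t_{jk}=y_jy_k$ and $t_{jj}=y_j^2/2$.

**Assumption 1** (Quadratic loss). *Each observation contributes a loss*
$$\ell(\omega)=a'\omega+\tfrac12\omega'B\omega .$$
*The vector $a$ and the symmetric matrix $B$ are measurable functions of $(y,U)$. Here $U$ is an auxiliary variable with a fixed law, drawn independently for each observation. At every parameter value, $a$ and $B$ have finite second moments and $H=\mathbb E_\omega B$ is positive definite.*

This covers the CONCORD loss $\frac12|\Omega y|^2$ with known diagonal and the refitting loss $\frac12|\Omega y|^2-\operatorname{tr}\Omega$. It also covers weighted and tempered versions of both. The loss may depend on $G$ in any way. It need not be local, convex, or smooth in $y$.

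### 2.1 The posterior distribution and its coverage

Put $\psi=a+B\omega$ and $J=\mathbb E_\omega\psi\psi'$. Under a flat prior, the generalized posterior proportional to $\exp(-\sum_i\ell_i)$ is, with probability tending to one, Gaussian with covariance $(\sum_iB_i)^{-1}$. Its mean $\hat\omega$ satisfies
$$\hat\omega-\omega=-\Big(\sum_iB_i\Big)^{-1}\sum_i\psi_i .$$
Thus $\hat\omega$ is consistent exactly when $\mathbb E_\omega\psi=0$. In that case, the credible interval for $c'\omega$ based on the normal quantile $z$ has limiting coverage
$$2\Phi\Big(z\sqrt{\frac{c'H^{-1}c}{c'H^{-1}JH^{-1}c}}\Big)-1. \tag{2.1}$$

**Assumption 2** ($\epsilon$-calibration). *At every parameter value, $\mathbb E_\omega\psi=0$ and $(1-\epsilon)H\preceq J\preceq(1+\epsilon)H$.*

This says that all sampling variances match the posterior variances up to a factor $1\pm\epsilon$. When $\epsilon=0$ we call the loss *calibrated*. By (2.1) and polarization, a loss is calibrated exactly when the intervals for the entries and their pairwise differences have nominal limiting coverage. We call $(H^{-1})_{ee}$ the *variance* of entry $e$. It is the limit of $n$ times the posterior variance.

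### 2.2 Three modifications of the loss

The first loss, for a free diagonal, is
$$\ell_1=\frac{(y'\Omega y-p-2)^2}{4(p+6)} .$$

The second uses the Lovász number. For a set $S$ of vertices, let $\mathcal R(S)$ consist of the positive semidefinite matrices indexed by $S$ whose diagonal entries are at most one and whose off-diagonal entries vanish outside $E$. Put
$$\vartheta(S)=\max_{R\in\mathcal R(S)}\|R\|,\qquad \vartheta=\vartheta(\{1,\dots,p\}).$$
Then $\vartheta$ is the Lovász number of the complement of $G$. It lies between the clique number and the chromatic number of $G$. By Lovász (1979, Theorem 5), there are unit vectors $q_0,\dots,q_p$ with $q_j'q_k=0$ for $jk\in E$ and $(q_0'q_j)^2\ge1/\vartheta$ for all $j\ge1$. With a standard Gaussian vector $\zeta$ as the auxiliary variable, set
$$\ell_2=\frac12\sum_jw_j(\Omega y)_j^2,\qquad w_j=(q_0'q_j)\,q_j'\{q_0+(I-q_0q_0')\zeta\}.$$

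The third loss tempers CONCORD and adds noise. With $w=\frac23\sqrt\epsilon$ and $\zeta\sim N_p(0,I)$, set
$$\ell_3=\frac w2|\Omega y|^2+\sqrt w\,\zeta'\Big(\Omega-\frac w2\Omega^2\Big)y .$$
The losses $\ell_2$ and $\ell_3$ are for a known diagonal.

## 3 The variance of calibrated posteriors

We begin with the refit. Let $\mathcal I=\operatorname{Cov}_\omega(t)$ be the Fisher information, so that $\mathcal I^{-1}$ is the asymptotic covariance of the maximum likelihood estimator on $G$.

**Theorem 1** (Free diagonal). *Let $G$ be connected and $p\ge2$. If a quadratic loss is calibrated on $\mathcal O$, then $B$ is almost surely a scalar multiple of $tt'$, and at every $\omega\in\mathcal O$*
$$H^{-1}\succeq\frac{p+2}{2}\,\mathcal I^{-1}-\omega\omega' .$$
*The loss $\ell_1$ is calibrated at every positive definite $\Omega$, and has*
$$H^{-1}=\frac{p+6}{2}\,\mathcal I^{-1}-\frac{p+6}{p+2}\,\omega\omega' .$$

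The gradient of a partial correlation is orthogonal to $\omega$. For the partial correlation on each edge, the best variance is therefore between $(p+2)/2$ and $(p+6)/2$ times the efficient one. Moreover, the Hessian $\sum_iB_i$ of a calibrated loss is singular unless $n\ge p+|E|$.

**Remark 1.** Theorem 2 of Jalali et al. gives the entrywise contraction rate $\nu_{\max}\sqrt{|E|\log p/n}$, where $\nu_{\max}$ is the maximum degree. On connected graphs of bounded degree this is of order $\sqrt{p\log p/n}$. Suppose the eigenvalues of $\Omega$ are bounded away from zero and infinity, so that $(\mathcal I^{-1})_{ee}\ge1/\mathcal I_{ee}$ is bounded below. For large $p$, Theorem 1 then shows that every entry of a calibrated quadratic refit has asymptotic standard error at least of order $\sqrt{p/n}$. Maximum likelihood achieves order $n^{-1/2}$.

For a known diagonal, define
$$\mathcal V(G)=\inf_\ell\ \sup_{\omega\in\mathcal O_G}\ \max_{e\in E}\,(H^{-1})_{ee},$$
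where the infimum is over quadratic losses calibrated on $\mathcal O_G$. The corresponding quantity for maximum likelihood is at most $5/4$.

**Theorem 2** (Known diagonal, known graph). *There is an absolute constant $C$ such that, for every graph with $p\ge3$ vertices and at least one edge,*
$$\frac{\vartheta}{C(\log p)^C}\le\mathcal V(G)\le\frac{\vartheta}{2}.$$
*The loss $\ell_2$ satisfies the upper bound.*

A spike-and-slab procedure uses a single loss for all graphs. Consider, therefore, one loss in all $\binom p2$ off-diagonal entries. Its restriction to $G$ is obtained by setting the entries outside $E$ to zero. We require that, for every $G$ of maximum degree at most four, this restriction satisfies Assumption 1 and is $\epsilon$-calibrated on $\mathcal O_G$. Take the supremum of the variance over these graphs, their edges, and $\omega\in\mathcal O_G$. Let $\mathcal V_p(\epsilon)$ be the infimum of this quantity over all such losses.

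**Theorem 3** (Known diagonal, unknown sparse graph). *Let $p\ge3$, $0\le\epsilon\le1/9$ and $k=\min\{p,\epsilon^{-1/2}\}$. There is an absolute constant $C$ such that*
$$\frac{k}{C(\log k)^C}\le\mathcal V_p(\epsilon)\le\frac{3k}{4}.$$
*The upper bound is satisfied by $\ell_3$ or by the complete graph version of $\ell_2$.*

In particular, the cost of calibration is not an artifact of asking for an exact identity. If $p\to\infty$ and $\epsilon\to0$, at any relative speed, the variance diverges.

**Remark 2.** Some losses are quadratic in the off-diagonal entries but depend on a free diagonal in a general smooth way. Besag's pseudo-likelihood is an example. Let $\psi$ and $H$ be the gradient and mean Hessian of such a loss, and suppose that Assumption 2 holds jointly for all entries. Then it holds for the off-diagonal block at unit diagonal. The inverse of a block of $H$ is dominated by the same block of $H^{-1}$. Hence the lower bounds in Theorems 2 and 3 apply to these losses too.

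## 4 Illustrations

**The B-CONCORD losses.** At $\Omega=\kappa I$ the refitting loss has $J=2\kappa H$. By (2.1), its 95% intervals have limiting coverage about 83% for $\kappa=1$ and about 38% for $\kappa=8$.

With a known diagonal, the CONCORD loss multiplied by $1/2$ is $\frac12$-calibrated on $\mathcal O_G$ and has variance at most one. This follows from (C.1) and (D.1) below. Theorem 3 describes what happens as this constant error is reduced.

**Particular graphs.** The table gives consequences of Theorem 2. The last three rows hold up to a power of $\log p$.

| Graph | $\mathcal V(G)$ |
|---|---|
| Bipartite | exactly $1$ |
| Maximum degree $\nu_{\max}$ | at most $(\nu_{\max}+1)/2$ |
| Perfect, in particular decomposable | the clique number |
| Random with fixed edge density in $(0,1)$ | $\sqrt p$, with high probability |
| Complete | $p$ |

The first row also uses the bound $\mathcal V(G)\ge1$ from Appendix C. The fourth uses $\vartheta\asymp\sqrt p$ (Juhász, 1982). On those graphs, coding with a uniformly chosen color class has variance at least of order $p/\log p$ at $\Omega=I$. Thus $\ell_2$ improves on it by a polynomial factor.

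## 5 Discussion

On connected graphs, a refit that is additive and quadratic in all entries cannot have both nominal coverage and a dimension-free variance. The same holds in the worst case for a loss that is quadratic in the off-diagonal entries and does not know the graph. To obtain both properties, one must leave the class. Data-dependent curvature adjustments do so, as do non-additive losses such as the kernel Stein discrepancy. Our bounds say nothing against these methods.

The results concern $n\to\infty$ for each $p$, with constants that do not depend on $p$. The losses $\ell_2$ and $\ell_3$ serve to show sharpness. They can be non-convex for a single observation, and we make no claim about their behavior in small samples. We have not optimized the logarithmic factors, so the lower bound in Theorem 2 is informative only when $\vartheta$ exceeds a power of $\log p$. Removing these factors remains open, as does closing the gap between $p+2$ and $p+6$ in Theorem 1.

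## Appendix A: Consequences of calibration

Fix $\omega$ and a direction $c$. Write $\psi_c=c'\psi$ and $b=Bc$. Let $c^e$ be the coordinate vector of entry $e$. Throughout, $C$ denotes an absolute constant that may change from line to line.

Moving from $\omega$ to $\omega+\eta$ replaces $\psi_c$ by $\psi_c+\eta'b$. It multiplies the density by
$$(\det\Omega_{\omega+\eta}/\det\Omega_\omega)^{1/2}\,e^{-\eta't}. \tag{A.1}$$
For a function $\phi$ of $t$, define
$$\mathcal D\phi=(\psi_c^2-c'b)\,\phi-2\psi_c\,b'\nabla\phi+b'\nabla^2\phi\,b .$$
Then
$$\Psi(\eta):=\mathbb E_\omega\big[\mathcal De^{-\eta't}\big]=\mathbb E_\omega\big[e^{-\eta't}\{(\psi_c+\eta'b)^2-c'b\}\big] \tag{A.2}$$
is a positive multiple of $c'(J-H)c$ evaluated at $\omega+\eta$.

**Lemma S1.** *Let $\phi$ be smooth, and let $\phi$ and its first two derivatives grow at most polynomially. Under Assumptions 1 and 2,*
$$\mathbb E_\omega[\psi_c\,\phi]=\mathbb E_\omega[b'\nabla\phi]. \tag{A.3}$$
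*If $\epsilon=0$, then also $\mathbb E_\omega\mathcal D\phi=0$. In that case, for every polynomial $F$ that vanishes on the range of $t$, almost surely*
$$b'\nabla F(t)=0,\qquad \mathbb E[\,b'\nabla^2F(t)\,b\mid t\,]=0. \tag{A.4}$$

*Proof.* The parameter set is open, so (A.1) gives $\mathbb E_\omega[e^{r|t|}(|a|^2+\|B\|^2)]<\infty$ for some $r>0$. Hence $\Psi(\eta)$ and $\mathbb E_\omega[e^{-\eta't}(\psi_c+\eta'b)]$ are analytic for $|\operatorname{Re}\eta|<r$.

The second function vanishes for small real $\eta$, and so does the first when $\epsilon=0$. They therefore vanish for imaginary $\eta$. Fourier inversion gives the two identities for compactly supported $\phi$, and a cutoff gives the general case.

Finally, $\mathcal D(F^2)=2(b'\nabla F)^2$, which proves the first part of (A.4). Given this, $\mathcal D(\chi F)=\chi\,b'\nabla^2F\,b$ for every smooth compactly supported $\chi$, which proves the second. ∎

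Taking $\phi=t_e$ in (A.3) and applying Cauchy–Schwarz gives
$$H_{ee}^2\le J_{ee}\operatorname{Var}(t_e). \tag{A.5}$$

**Lemma S2.** *Let the diagonal be known, $\epsilon\le1/2$ and $\|\Omega-I\|\le1/8$. For any edges $e,e',e''$ of $G$,*
$$\mathbb E_\omega\big[e^{|t_{e''}|/8}(\psi_e^2+B_{ee'}^2)\big]\le C .$$

*Proof.* By (A.5), $J_{ee}\le C$ on $\mathcal O_G$. Take $\eta=(\sigma c^{e'}+\sigma'c^{e''})/8$ with $\sigma\in\{0,\pm1\}$ and $\sigma'=\pm1$. Then $\omega+\eta\in\mathcal O_G$. The perturbation has rank at most four, so the determinant ratio in (A.1) is bounded below. Therefore
$$\mathbb E_\omega\big[e^{-\eta't}\{\psi_e+(\sigma B_{ee'}+\sigma'B_{ee''})/8\}^2\big]\le C .$$
Compare $\sigma=\pm1$ with $\sigma=0$ on the event $\{\sigma t_{e'}\le0\}$. Both exponential weights are at least $e^{-\sigma't_{e''}/8}$, and the two brackets differ by $\sigma B_{ee'}/8$. Summing over the signs bounds the term in $B_{ee'}$. The case $\sigma=0$ then bounds the term in $\psi_e$. ∎

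## Appendix B: Proof of Theorem 1

Put $\alpha=p/2$, $T=\omega't=y'\Omega y/2$ and $s=t/T$. Then $T$ has the Gamma$(\alpha,1)$ law. The vector $s$ is bounded and independent of $T$.

**The Hessian has rank at most one.** Let $r_e=b_e/t_e$. For an edge $jk$, apply (A.4) to $F=t_{jk}^2-4t_{jj}t_{kk}$. The first equation gives $2r_{jk}=r_{jj}+r_{kk}$. Consequently,
$$b'\nabla^2F\,b=2t_{jk}^2(r_{jk}^2-r_{jj}r_{kk})=\tfrac12t_{jk}^2(r_{jj}-r_{kk})^2 .$$
This is nonnegative and has conditional mean zero, so it vanishes. Since $G$ is connected, all the $r_e$ are equal. Thus $Bc$ is parallel to $t$ for every $c$. By symmetry, $B$ is a multiple of $tt'$. In particular $b=\beta s$, where $\beta=\omega'b$.

**The score is orthogonal to $s$.** Apply $\mathbb E_\omega\mathcal D\phi=0$ to $\phi=e^{-\lambda T}$, cut off on $\{T<-1\}$, which lies outside the range of $t$. This gives
$$\mathbb E_\omega[e^{-\lambda T}(\psi_c+\lambda\beta)^2]=\mathbb E_\omega[e^{-\lambda T}c'b].$$
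By dominated convergence,
$$\lambda^2\,\mathbb E_\omega[e^{-\lambda T}\beta^2]\le2\,\mathbb E_\omega[e^{-\lambda T}(c'b+\psi_c^2)]\to0\qquad(\lambda\to\infty). \tag{B.1}$$

Let $\chi$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Since $s$ is homogeneous of degree zero in $t$ and $b$ is parallel to $t$, (A.3) gives
$$\mathbb E_\omega[\psi_c\,\chi(\lambda T)\,s]=\mathbb E_\omega[\lambda\chi'(\lambda T)\,\beta s].$$
The right side tends to zero by (B.1) and Cauchy–Schwarz. Hence $\mathbb E_\omega[\psi_cs]=0$.

**The lower bound.** By (A.3),
$$c'Hc=\mathbb E_\omega[\psi_c\,c't]=\mathbb E_\omega[\psi_c\,(T-\alpha)\,c's].$$
Cauchy–Schwarz and $J=H$ give
$$H\preceq\alpha\,\mathbb E_\omega ss'=\frac{\mathbb E_\omega tt'}{\alpha+1}.$$
With $\mu=\mathbb E_\omega t$ we have $\mathcal I\omega=\operatorname{Cov}(Ts,T)=\mu$ and $\omega'\mu=\alpha$. Therefore
$$(\mathbb E_\omega tt')^{-1}=(\mathcal I+\mu\mu')^{-1}=\mathcal I^{-1}-\frac{\omega\omega'}{\alpha+1}, \tag{B.2}$$
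and the lower bound follows.

**The loss $\ell_1$.** Here $B=tt'/(\alpha+3)$ and $\psi=T(T-\alpha-1)s/(\alpha+3)$. The Gamma moments satisfy
$$\mathbb E\,T(T-\alpha-1)=0,\qquad \mathbb E\,T^2(T-\alpha-1)^2=(\alpha+3)\,\mathbb ET^2 .$$
Thus $\mathbb E_\omega\psi=0$ and $J=H=\mathbb E_\omega tt'/(\alpha+3)$. Now apply (B.2). ∎

## Appendix C: Proof of Theorem 2

### The upper bound

Let $A$ be the symmetric matrix with zero diagonal and off-diagonal entries $c$, and let $z=\Omega y$. For $\ell_2$ we have $\psi_c=\sum_jw_jz_j(Ay)_j$. The weights satisfy
$$\mathbb Ew_j=\mathbb Ew_j^2=(q_0'q_j)^2,\qquad \mathbb Ew_jw_k=0\quad(jk\in E).$$
Since $\mathbb E_\omega zy'=I$, each $z_j(Ay)_j$ has mean zero. Isserlis' formula gives
$$\mathbb E_\omega[z_j(Ay)_j\,z_k(Ay)_k]=\omega_{jk}(A\Sigma A)_{jk}+A_{jk}^2 .$$
This vanishes for distinct non-adjacent $j,k$. Hence
$$c'Jc=\sum_j(q_0'q_j)^2(A\Sigma A)_{jj}=c'Hc .$$

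By Cauchy–Schwarz, $(A\Sigma A)_{jj}\ge A_{jk}^2/\omega_{kk}=A_{jk}^2$. So, for every edge $e$,
$$\operatorname{tr}(A\Sigma A)\ge2c_e^2 . \tag{C.1}$$
It follows that $c'Hc\ge2c_e^2/\vartheta$ for all $c$, that is, $(H^{-1})_{ee}\le\vartheta/2$.

### The lower bound

Fix a calibrated loss, and let $v$ be its worst variance. Then $H_{ee}\ge1/v$ on $\mathcal O_G$. At $\omega=0$, (A.5) gives $H_{ee}\le1$, so $v\ge1$.

Put $L=\log p$, and write $X\lesssim Y$ for $X\le CL^CY$. We must show that $\vartheta\lesssim v$. Since $\vartheta\le p$, we may assume that $p$ is large, $v\le p$ and $\vartheta\ge L^4$.

Let $g$ be the least odd integer that is at least $L$. Put $D=\lfloor\vartheta/4\rfloor$ and $D'=\lceil L^3\rceil$.

**Lemma S3.** *There exist:*

- *vertex-disjoint odd cycles of length at most $g$, with vertex set $S_0$;*
- *subgraphs $K,K'$ of $G[S_0]$ with maximum degrees at most $D,D'$;*
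- *a set $S_1$ of vertices of degree exactly $D$ in $K$ and exactly $D'$ in $K'$, with $\vartheta(S_1)\ge\vartheta/2+1$.*

*Proof.* The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\vartheta(\cdot)$ is subadditive, and is bounded by the chromatic number.

Take a maximal family of cycles. We bound $\vartheta(S_0^c)$ by a trace argument of the kind used by Alon and Kahale (1998). Let $I+W\in\mathcal R(S_0^c)$ have unit diagonal. There is no closed walk of length $g$ in $G[S_0^c]$, so $\operatorname{tr}W^g=0$. The eigenvalues of $W$ are at least $-1$, so $\lambda_{\max}(W)^g\le p$. Hence $\vartheta(S_0^c)<4$.

Take $K$ maximal. Every edge of $G[S_0]$ between two vertices of $K$-degree below $D$ belongs to $K$. These vertices therefore induce a $D$-colorable graph. The same holds for $K'$ and $D'$. Thus $\vartheta(S_1)\ge\vartheta-4-D-D'$. ∎

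Let $\mathcal C(l)$ be the cycle through $l\in S_0$. As the cycle is odd, any numbers $u_j$ on its vertices can be recovered from the sums $u_j+u_k$ on its edges:
$$u_l=\tfrac12\sum_{jk\in\mathcal C(l)}\pm(u_j+u_k). \tag{C.2}$$
Applied to logarithms, this shows that $x_j=|y_j|$ is a function of $t$ for $j\in S_0$. Write $\mathbb E^t$ for conditional expectation given $t$. By sufficiency, it does not depend on $\omega$.

**Lemma S4.** *There are random linear forms $u_j$ and $t$-measurable symmetric bilinear forms $\beta_j$, for $j\in S_0$, with the following property. Almost surely, for all $c,\tilde c$ and all edges $jk$ of $G[S_0]$,*
$$(Bc)_{jk}=t_{jk}\{u_j(c)+u_k(c)\},$$
$$\mathbb E^t[u_j(c)u_k(\tilde c)+u_k(c)u_j(\tilde c)]=\beta_j(c,\tilde c)+\beta_k(c,\tilde c).$$

*Proof.* Let $\kappa$ be an integer vector on the edges of $G[S_0]$ with $\sum_{e\ni j}\kappa_e=0$ for all $j$. Then
$$F=\prod_et_e^{\kappa_e^+}-\prod_et_e^{\kappa_e^-}$$
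vanishes on the range of $t$. With $r_e=b_e/t_e$, the two equations in (A.4) become
$$\sum_e\kappa_er_e=0,\qquad\sum_e\kappa_e\,\mathbb E^t[r_e^2]=0 .$$
These vectors $\kappa$ span the orthogonal complement of the space of vectors $(u_j+u_k)_{jk}$. So both $r$ and $\mathbb E^t[r^2]$ lie in that space.

Write $r_{jk}=u_j+u_k$. Then $2\mathbb E^t[u_ju_k]=\mathbb E^t[r_{jk}^2]-\mathbb E^t[u_j^2]-\mathbb E^t[u_k^2]$ lies in the same space. By (C.2), the vertex values are linear in $c$ in the first case and quadratic in the second. Apply the argument to the finitely many directions $c^e$ and $c^e+c^{e'}$, and polarize. ∎

Put $f_j(c)=x_ju_j(c)$. Call $l\in S_0$ *safe* if $x_j\ge L^{-3}$ for all $j\in\mathcal C(l)$. Let $S$ be the union of $S_1$ and the safe vertices. Let $\mathcal G$ be the $t$-measurable event on which:

- $x_j\le L$ for all $j\in S_0$;
- each vertex of $S_1$ has at least half of its $K$-neighbors safe, and at least half of its $K'$-neighbors safe.

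Let $\Gamma$ be the union of $K'$ and the cycles, and put $\gamma=L^{-4}$. Define a prior on the vectors $\omega$ that equal $\pm\gamma$ on $\Gamma$ and zero elsewhere, with mass proportional to $(\det\Omega)^{-1/2}$. On its support, $\|\Omega-I\|\le\gamma(D'+2)\le1/8$. Let $\bar{\mathbb E}$ denote expectation over the prior and the data, and let $\bar H$ be the prior mean of $H$.

**Lemma S5.** *The event $\mathcal G^c$ has probability at most $p^{-4}$. For every fixed $c$,*
$$\bar{\mathbb E}\Big[1_{\mathcal G}\sum_{j\in S}f_j(c)^2\Big]\lesssim c'\bar Hc. \tag{C.3}$$

*Proof.* The first condition in $\mathcal G$ fails with probability at most $2pe^{-L^2/4}$.

Any $s$ coordinates of $y$ have joint density at most $2^{-s}$. Suppose that more than half of $d\ge L^3$ given vertices are unsafe. Then at least $s=\lceil d/(2g)\rceil$ of the at most $dg$ vertices on their cycles have $x_j<L^{-3}$. This has probability at most
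$$\binom{dg}{s}L^{-3s}\le(2eg^2L^{-3})^s\le e^{-L^2/3}.$$
A union bound proves the first claim.

Work on $\mathcal G$. For safe $l$, (C.2) gives $|f_l|\lesssim\sum_{e\in\mathcal C(l)}|b_e|$. For $j\in S_1$, choose a safe $K'$-neighbor $l$. Since $|b_{jl}|=|x_lf_j+x_jf_l|$, we get $|f_j|\lesssim|b_{jl}|+|f_l|$. Each $l$ is chosen at most $D'$ times. Therefore
$$\sum_{j\in S}f_j^2\lesssim\sum_{e\in\Gamma}b_e^2 .$$

The prior cancels the determinant in the Gaussian density. So, given $(y,U)$, the $\omega_e$ with $e\in\Gamma$ are independent, with variances $\gamma^2\operatorname{sech}^2(\gamma t_e)$. On $\mathcal G$ these are at least $\gamma^2/3$. Using $H=J$,
$$c'\bar Hc=\bar{\mathbb E}(c'a+\omega'b)^2\ge\frac{\gamma^2}{3}\,\bar{\mathbb E}\Big[1_{\mathcal G}\sum_{e\in\Gamma}b_e^2\Big].\qquad∎$$

The next lemma is the main step. It shows that the forms $\beta_j$ cannot be used to improve substantially on an orthogonal representation of the graph.

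**Lemma S6.** *Let $S_2\subset S_1$, and let $c_i$, $i\in S_2$, be $t$-measurable directions. Put $M_{ij}=f_j(c_i)$ for $i\in S_2$, $j\in S$, and put $m_i=M_{ii}$. On $\mathcal G$,*
$$\Lambda:=\max_{R\in\mathcal R(S_2)}\mathbb E^t[m'Rm]\ \lesssim\ \mu:=\mathbb E^t\|M\|_F^2 .$$

*Proof.* Let $M_j$ be column $j$ of $M$, and define symmetric matrices $N^j$ by $N^j_{ik}=x_j\beta_j(c_i,c_k)$. By Lemma S4, for each edge $jl$ within $S$,
$$\mathbb E^t[M_jM_l'+M_lM_j']=x_lN^j+x_jN^l . \tag{C.4}$$
For safe $l$, (C.2) gives $\|N^l\|_F\lesssim\sum_{j\in\mathcal C(l)}\mathbb E^t|M_j|^2$. Hence
$$\sum_{l\text{ safe}}\|N^l\|_F\lesssim\mu. \tag{C.5}$$

Let $R$ attain $\Lambda$, and let $W$ be its off-diagonal part. Then
$$|W_{jk}|\le1,\qquad\sum_kW_{jk}^2\le(R^2)_{jj}\le\vartheta,\qquad W^2\preceq2\vartheta R+2I .$$
For an edge $jk$ within $S_2$, entry $(j,k)$ of (C.4) reads
$$\mathbb E^t[m_jm_k]=-\mathbb E^t[M_{jk}M_{kj}]+x_kN^j_{jk}+x_jN^k_{jk}.$$
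Multiplying by $W_{jk}$, summing, and adding the diagonal terms gives
$$\Lambda\le\mu+2\sum_{j,k}W_{jk}x_kN^j_{jk}. \tag{C.6}$$

Let $j\in S_2$ have $n_j\ge D/2$ safe $K$-neighbors. Put $Q_{jl}=1/(n_jx_l)$ for each such neighbor $l$, and $Q_{jl}=0$ otherwise. Then $\sum_lQ_{jl}x_l=1$. Every row and column of $Q$ has at most $D$ nonzero entries, and so has squared norm $\lesssim1/\vartheta$.

Averaging entry $(j,k)$ of (C.4) over these neighbors gives
$$N^j_{jk}=\sum_lQ_{jl}\big\{\mathbb E^t[m_jM_{kl}+M_{jl}M_{kj}]-x_jN^l_{jk}\big\}.$$
Accordingly, the sum in (C.6) is $T_1+T_2-T_3$, where
$$T_1=\mathbb E^t\sum_{k,l}x_kM_{kl}\,(W\operatorname{diag}(m)Q)_{kl},$$
$$T_2=\mathbb E^t\sum_j\Big(\sum_kW_{jk}x_kM_{kj}\Big)\Big(\sum_lQ_{jl}M_{jl}\Big),$$
$$T_3=\sum_l\sum_{j,k}W_{jk}Q_{jl}x_jx_kN^l_{jk}.$$

The row bounds for $W$ and $Q$, with Cauchy–Schwarz, give $|T_2|\lesssim\mu$. For each $l$ we have $\sum_{j,k}W_{jk}^2Q_{jl}^2\lesssim1$, so (C.5) gives $|T_3|\lesssim\mu$.

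For $T_1$, write $\circ$ for the entrywise product. By the Schur product theorem,
$$\|W\operatorname{diag}(m)Q\|_F^2=m'(W^2\circ QQ')m\le m'\{(2\vartheta R+2I)\circ QQ'\}m .$$
The last matrix is positive semidefinite, vanishes on non-edges, and has diagonal entries $\lesssim1$. After division by $CL^C$ it belongs to $\mathcal R(S_2)$. Hence $|T_1|\lesssim\sqrt{\mu\Lambda}$.

Altogether $\Lambda\lesssim\mu+\sqrt{\mu\Lambda}$, which proves the lemma. ∎

**Completion of the proof.** Let $e=jk$ be an edge within $S_1$. Lemmas S2 and S5 give
$$|\bar{\mathbb E}[1_{\mathcal G^c}B_{ee}]|\le Cp^{-2}\le\bar H_{ee}/2 .$$
Since $B_{ee}=t_eu_j(c^e)+t_eu_k(c^e)$, at least one endpoint $i$ of $e$ satisfies
$$\bar{\mathbb E}[1_{\mathcal G}\,t_eu_i(c^e)]\ge\bar H_{ee}/4 .$$
Let $S_2$ be the set of vertices $i\in S_1$ for which some edge $e_i$ has this property, and call the left side $h_i$. The set $S_1\setminus S_2$ is independent, so $\vartheta(S_2)\ge\vartheta/2$.

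Choose $R\in\mathcal R(S_2)$ and a unit vector $\varphi$ with $\varphi'R\varphi\ge\vartheta/2$. Apply Lemma S6 with
$$c_i=\frac{\varphi_i\,t_{e_i}}{h_i\,x_i}\,c^{e_i}.$$
Then $\bar{\mathbb E}[1_{\mathcal G}m]=\varphi$, and $|t_{e_i}|/x_i\le L$ on $\mathcal G$. By Jensen's inequality, Lemma S6 and (C.3),
$$\frac\vartheta2\le\bar{\mathbb E}[1_{\mathcal G}\,m'Rm]\lesssim\bar{\mathbb E}[1_{\mathcal G}\|M\|_F^2]\lesssim\sum_i\frac{\varphi_i^2\,\bar H_{e_ie_i}}{h_i^2}\le16v .\qquad∎$$

## Appendix D: Proof of Theorem 3

### The upper bound

On the complete graph $\vartheta=p$. The computation in Appendix C shows that every restriction of the corresponding $\ell_2$ is calibrated, with variance at most $p/2$.

For $\ell_3$, let $\epsilon>0$. Keep the notation $A$ and $z$, and put $\tilde A=A\Omega+\Omega A$. Then
$$\psi_c=w\,z'Ay+\sqrt w\,\zeta'\Big(A-\frac w2\tilde A\Big)y,\qquad c'Hc=w\operatorname{tr}(A\Sigma A).$$
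The two terms of $\psi_c$ are centered and uncorrelated, and $\operatorname{Var}(z'Ay)=\operatorname{tr}(A\Sigma\tilde A)$. This variance cancels the cross term in the variance of the noise, leaving
$$c'Jc=c'Hc+\frac{w^3}{4}\operatorname{tr}(\tilde A\Sigma\tilde A).$$
In an eigenbasis of $\Omega$, with eigenvalues $\lambda_i$,
$$\operatorname{tr}(A\Sigma A)=\sum_{i,j}\frac{A_{ij}^2}{\lambda_j},\qquad \tilde A_{ij}=(\lambda_i+\lambda_j)A_{ij}. \tag{D.1}$$
Thus $\operatorname{tr}(\tilde A\Sigma\tilde A)\le9\operatorname{tr}(A\Sigma A)$, and $H\preceq J\preceq(1+\epsilon)H$. By (C.1), the variance is at most $1/(2w)=\frac34\epsilon^{-1/2}$.

### The lower bound

Fix a loss as in the definition of $\mathcal V_p(\epsilon)$, with worst variance $v$. By (A.5), $v\ge1/2$. We may therefore assume that $k$ is large and $v\le k$.

Round $k$ down to an even integer, and use only graphs on the first $k$ vertices. The other coordinates of $y$ are then independent standard normal variables, which we absorb into $U$. Note that $\epsilon\le k^{-2}$. In this appendix $L=\log k$, the symbol $\lesssim$ hides powers of this $L$, and $\gamma=L^{-2}$.

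For the prior, choose a uniform perfect matching, and give its edges independent uniform values $\pm\gamma$. Adding any three edges to a matching gives maximum degree at most four. So Lemma S2 applies to all $e,e',e''$.

Let $h$ be the average of $\bar H_{ee}$ over all pairs $e$. Then $h\ge1/v\ge1/k$. It suffices to prove that $h\lesssim1/k$. Define
$$\mathcal G_1=\Big\{\max_e|t_e|\le L^2\Big\},\qquad\mathcal G=\mathcal G_1\cap\{\omega't\le-k\gamma^2/8\},\qquad\rho=|y|^2/k .$$

**Lemma S7.**

1. *For all $e,e'$, $\bar{\mathbb E}[1_{\mathcal G^c}B_{ee'}^2]\le k^{-10}$.*
2. *On $\mathcal G$, $\max_j|y_j|\lesssim1$ and $\rho\gtrsim1$.*
3. *The average of $\bar{\mathbb E}B_{ee'}^2$ is $\lesssim kh$ over pairs with $e=e'$. It is $\lesssim h$ over pairs sharing one vertex, and $\lesssim h/k$ over disjoint pairs.*

*Proof.* By Lemma S2, $\mathcal G_1^c$ contributes at most $Ck^2e^{-L^2/8}$. On $\{\omega't>-k\gamma^2/8\}$, the likelihood ratio against $\omega=0$ is
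$$(1-\gamma^2)^{k/4}e^{-\omega't}\le e^{-k\gamma^2/8}.$$
Lemma S2 at $\omega=0$ now gives the first claim.

On $\mathcal G$, the sum of $|t_e|$ over the matching is at least $k\gamma/8$. Hence $\rho\ge\gamma/4$. Removing the matching edge at a vertex $j$ leaves a sum of at least $k\gamma/16$, so $y_l^2\ge\gamma/8$ for some $l\ne j$. Since $|y_jy_l|\le L^2$, the second claim follows.

Given $(y,U)$, a matching has probability proportional to $\prod_e\cosh(\gamma t_e)$. On $\mathcal G_1$ each factor lies in $[1,\cosh1]$. Exchanging vertices $l$ and $m$ maps the matchings that contain $jm$ bijectively to those that contain $jl$, and changes two edges. So every pair belongs to the matching with conditional probability at least $1/(3k)$.

Given also the matching, its entries are independent, with variances at least $\gamma^2/3$ on $\mathcal G_1$. Therefore
$$2\bar H_{ee}\ge\bar{\mathbb E}\psi_e^2\ge\frac{\gamma^2}{9k}\sum_{e'}\bar{\mathbb E}[1_{\mathcal G_1}B_{ee'}^2].$$
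With the first claim, this gives $\sum_{e,e'}\bar{\mathbb E}B_{ee'}^2\lesssim k^3h$. The three types of pairs number of order $k^2$, $k^3$ and $k^4$, which proves the third claim. ∎

The next lemma is a stable version of (A.4).

**Lemma S8.** *Let $\omega$ be in the support of the prior. For distinct $j,l,m,n$, put $F(t)=t_{jl}t_{mn}-t_{jn}t_{ml}$, and let $\mathcal C$ be the four-cycle of edges in $F$. Let $c$ be any coordinate vector, or the sum or difference of two coordinate vectors of $\mathcal C$. Put*
$$\mathcal N=k^{-2}+\mathbb E_\omega\Big[\psi_c^2+\sum_{e\in\mathcal C}b_e^2\Big].$$
*Then*
$$\mathbb E_\omega(b'\nabla F)^2\lesssim k^{-2}\mathcal N,\qquad|\mathbb E_\omega F(b)|\lesssim k^{-1}\mathcal N .$$

*Proof.* The union of the matching, $\mathcal C$ and the support of $c$ has maximum degree at most four. Restrict $\Psi$ in (A.2) to vectors $\eta$ supported on $\mathcal C$. For real $\eta$ with $|\eta|_\infty\le\gamma$, Assumption 2 gives
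$$|\Psi(\eta)|\le2\epsilon\,\mathbb E_\omega[e^{-\eta't}(\psi_c+\eta'b)^2]\le Ck^{-2}\mathcal N .$$
For the last inequality, use $e^{-\eta't}\le e^4$ when $\max_{e\in\mathcal C}|t_e|\le L^2$, and Lemma S2 otherwise.

By Lemma S2, $\Psi$ is analytic and bounded by $C$ on the polydisc of radius $1/32$. On the cube $|\eta|_\infty\le\gamma$, it therefore differs from its Taylor polynomial of degree $d=\lceil L\rceil$ by at most $C(32\gamma)^d\le k^{-4}$. That polynomial is thus bounded by $Ck^{-2}\mathcal N$ on the cube.

By Markov's inequality for polynomials, each partial derivative increases the supremum on the cube by a factor of at most $d^2/\gamma$. Hence the derivatives of $\Psi$ at zero of order at most four are $\lesssim k^{-2}\mathcal N$. By (A.2),
$$|\mathbb E_\omega\mathcal D\phi|\lesssim k^{-2}\mathcal N\qquad\text{for }\phi=F\text{ and }\phi=F^2 .$$
The identity $\mathcal D(F^2)=2(b'\nabla F)^2$ gives the first bound. The identity $\mathcal DF=2F(b)-2\psi_c\,b'\nabla F$ and Cauchy–Schwarz give the second. ∎

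**Completion of the proof.** For distinct indices put
$$P_{jl}=B_{jl,jl},\qquad Q_{jln}=B_{jl,jn},$$
and set these to zero when indices coincide. For a random array $Z$ with $q\ge0$ indices, put
$$[\![Z]\!]^2=\bar{\mathbb E}\Big[1_{\mathcal G}\,k^{-q}\sum Z^2\Big].$$
Write $Z\approx Z'$ if $[\![Z-Z']\!]^2\lesssim h/k$. Averaging over an index preserves this relation. So does multiplication by a coordinate of $y$ or by $1/\rho$, by Lemma S7.

Apply the first bound of Lemma S8 with $c=c^{jl}$. Use first $F=t_{jl}t_{mn}-t_{jn}t_{ml}$, and then $F=t_{jn}t_{mo}-t_{jo}t_{mn}$. By Lemma S7, the average of $\mathcal N$ over the indices and the prior is $\lesssim kh$. The terms $B_{ee'}$ with disjoint $e,e'$ are $\approx0$. With the sums restricted to distinct indices, we obtain
$$y_my_nP_{jl}\approx y_my_lQ_{jln}+y_jy_nQ_{ljm}, \tag{D.2}$$
$$y_m(y_oQ_{jln}-y_nQ_{jlo})\approx0. \tag{D.3}$$

Lemma S7 gives $[\![Q]\!]^2\lesssim h$. It also shows that, on $\mathcal G$, the sum of $y_m^2y_n^2$ over distinct $m,n\notin\{j,l\}$ is $\gtrsim k^2$. So (D.2) yields $[\![P]\!]^2\lesssim h$. This has two consequences.

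- The average of $\mathcal N$ is in fact $\lesssim h$.
- Tuples with a repeated index contribute $\lesssim h/k$ to (D.2), to (D.3) and to (D.4) below. Indeed, given the distinct indices of an entry of $P$ or $Q$, the remaining indices create a repetition in a fraction $O(1/k)$ of the cases.

From now on all sums are unrestricted. Define
$$s=k^{-2}\sum_{j,l}P_{jl},\qquad r_{ln}=k^{-1}\sum_jQ_{jln}.$$
The matrix $r$ is symmetric, because $B$ is.

Apply the second bound of Lemma S8 to $F=t_{jl}t_{mn}-t_{jn}t_{ml}$ with $c=c^{jl}\pm c^{mn}$, and subtract. Half the difference of the two values of $F(b)$ is
$$P_{jl}P_{mn}+B_{jl,mn}^2-Q_{jln}Q_{mnl}-Q_{nmj}Q_{ljm}. \tag{D.4}$$
Average over the indices and the prior. Lemma S7 lets us discard the second term and the event $\mathcal G^c$. The result is
$$\big|\,[\![s]\!]^2-2[\![r]\!]^2\,\big|\lesssim h/k. \tag{D.5}$$

We now compute $[\![r]\!]$ in a second way. Since $\rho\gtrsim1$, the factor $y_m$ can be dropped from (D.3). Averaging over $j$ gives $y_or_{ln}\approx y_nr_{lo}$. Multiply by $y_o/\rho$ and average over $o$. This gives $r\approx r\Pi$, where $\Pi=yy'/|y|^2$. By symmetry,
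$$r\approx\Pi r\Pi=\tau yy'$$
for a scalar random variable $\tau$.

Averaging (D.2) over $j$ and $l$ now gives $y_my_ns\approx2\tau\rho\,y_my_n$, and hence $s\approx2\tau\rho$. Since $[\![\tau yy']\!]=[\![\tau\rho]\!]$,
$$\big|\,[\![r]\!]-\tfrac12[\![s]\!]\,\big|\lesssim\sqrt{h/k}.$$
Thus $2[\![r]\!]^2\le\frac23[\![s]\!]^2+CL^Ch/k$. Together with (D.5), this gives $[\![s]\!]^2\lesssim h/k$.

On the other hand, $\bar{\mathbb E}s=(1-1/k)h$. Lemma S7 then gives $[\![s]\!]\ge\bar{\mathbb E}[1_{\mathcal G}s]\ge h/2$. Therefore $h\lesssim1/k$, and $v\ge1/h\gtrsim k$. ∎
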